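# Counting Minimal Destabilizing Perturbations for Sparse Diagonal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness metric $\nu$ is defined by a nonconvex problem, and a recent $3\times3$ example shows that this problem can have nonglobal local minima. In this paper, we determine up to a constant factor how many isolated minima it can have. For every $n\geq5$, we construct a positive $n\times n$ magnitude matrix with exactly $2^{n-5}$ minimal destabilizing perturbations. Every subset of the first $n-5$ channels, together with the last five, is the support of one of them. We also show that, for any nonnegative magnitude matrix with $\nu>0$, the number $1/\nu$ is the smallest value of at most $2^n-1$ convex programs. This gives $k$ digits of $\nu$ in time $2^n$ times a polynomial in $k$ and the input length. The example shows that this number of convex pieces is optimal within a factor of 32, among formulations that admit only destabilizing perturbations and retain every isolated minimizer. Our lower bounds are unconditional, but they concern solution sets and formulations, not the running time of arbitrary algorithms.

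## I. INTRODUCTION

In this paper, we ask in how many different cheapest ways a linear system with $n$ diagonal uncertainty channels can be destabilized. The cost of a perturbation is the sum of its channel gains. The reciprocal of the smallest destabilizing cost is the metric $\nu$ of Kjellqvist and Doyle [1].

Kjellson and Tegling [2] connected $\nu$ to a spectral radius problem of Elsner and Hadeler [3]. They gave a positive $3\times3$ matrix with two local minima of different values, and they computed $\nu$ by combining dimension reduction with a global solver. Their algorithm returns one minimizer, whose support is read as a most fragile part of the system. This leaves open how many such parts there can be, and how much of the nonconvexity a better formulation could remove.

The closest earlier lower bounds come from maximizing a quadratic form over the simplex. By the Cauchy–Schwarz inequality, for a positive symmetric matrix, each strict local maximizer of that problem gives a strict local minimizer of ours. The instances of Bomze, Schachinger and Ullrich [4] therefore give about $1.4933^n$ strict local minimizers. This route cannot reach order $2^n$, because the supports in the quadratic problem form an antichain, and Sperner's theorem limits their number to $O(2^n/\sqrt n)$. In the other direction, uniqueness of strict interior local extrema for sums of ratios such as ours goes back to Nowosad [5], and was used for cyclic inequalities by Yamagami [6]. The upper bound of one strict local minimizer per support is essentially due to these works.

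Our first result is that each such minimizer solves an explicit convex program, which leads to an exact formula for $\nu$. Our main result, Theorem 6, is that $2^{n-5}$ supports can simultaneously carry isolated *global* minimizers. The largest number of isolated global minimizers and the largest number of strict local minimizers are thus both $\Theta(2^n)$. Finally, we derive consequences for local search, for mixed-integer convex formulations, and for computing $\nu$ to high precision.

## II. PRELIMINARIES

Let $M\geq0$ be the magnitude matrix of the system, whose entries are the $\ell_1$ norms of its impulse responses. Every nonnegative matrix arises in this way, for example from a one-step delay multiplied by $M$. Vector and matrix inequalities are elementwise. We write $\rho$ for the spectral radius, $M_S$ for the principal submatrix with index set $S$, and $\mathcal D=\{y\geq0:\mathbf 1^\top y=1\}$. We start from the following characterization.

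**Theorem 1** ([2, Proposition 2 and Theorem 5], building on [1], [3]). *We have $\nu=\max_{\gamma\in\mathcal D}\rho(\operatorname{diag}(\gamma)M)$. If $\nu>0$, the magnitudes of the minimal destabilizing perturbations are the vectors $\gamma^*/\nu$, where $\gamma^*$ is a maximizer. If $M>0$, then*

$$\frac1\nu=\min_{y\in\mathcal D}f_M(y),\qquad f_M(y)=\sum_{i=1}^n\frac{y_i}{(My)_i}.\tag{1}$$

We identify a perturbation with its vector of magnitudes. For $\nu>0$, homogeneity of $\rho$ shows that the minimal destabilizing perturbations are the minimizers of

$$\frac1\nu=\min_{\delta\in\mathcal U}\mathbf 1^\top\delta,\qquad \mathcal U=\{\delta\geq0:\rho(\operatorname{diag}(\delta)M)\geq1\}.\tag{2}$$

For $M>0$, let $\delta(y)_i=y_i/(My)_i$. By the Perron–Frobenius theorem, $y\mapsto\delta(y)$ is a support-preserving homeomorphism from $\mathcal D$ onto the part of $\mathcal U$ where $\rho=1$. Dividing any other point of $\mathcal U$ by its spectral radius lowers its cost. Hence the global minimizers of (1) and (2) correspond, and so do their strict local minimizers.

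### A. Illustrative example

Consider $M=2\cdot\mathbf 1\mathbf 1^\top+A$, where $A_{ij}=(-1)^{i+j}\operatorname{sgn}(j-i)$. The entries of $M$ lie in $\{1,2,3\}$. Since $y^\top Ay=0$, every $y\in\mathcal D$ satisfies

$$f_M(y)=\frac12+\frac14\sum_{i=1}^n\frac{y_i(Ay)_i^2}{2+(Ay)_i}.$$

A vector with support $S=\{i_1<\dots<i_r\}$ is thus a minimizer exactly when $A_Sy_S=0$. With $s_k=(-1)^{i_k}y_{i_k}$, this reads $\sum_{l>k}s_l=\sum_{l<k}s_l$ for all $k$. Equivalently, $s_{k+1}=-s_k$ for all $k<r$, and $r$ is odd.

The minimizers are therefore the uniform vectors on sets of odd size whose elements alternate in parity. Their numbers $1,2,4,6,11,16,29,\dots$ have generating function $x(1+x)^2/(1-3x^2+x^4)$, and grow as $\Theta(\varphi^n)$ with $\varphi=(1+\sqrt5)/2$. This already exceeds the rate obtained from [4]. The construction in Section IV also rests on terms of the form "variable times a square", but it removes the parity restriction.

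## III. EQUIVALENCE TO A FAMILY OF CONVEX PROGRAMS

We first show that choosing the support is the only nonconvex part of computing $\nu$. Call a nonempty index set $S$ *regular* if $M_S$ is invertible. For regular $S$ and $\delta,\theta\in\mathbb R^S$, define

$$W(\theta)=e^{-\operatorname{diag}(\theta)}M_S^{-1}e^{\operatorname{diag}(\theta)},\qquad \Lambda_S(\delta,\theta)=\lambda_{\max}\Big(\frac{W(\theta)+W(\theta)^\top}{2}-\operatorname{diag}(\delta)\Big),$$

and let

$$\mathcal K_S=\{\delta\in\mathbb R^n_+:\operatorname{supp}\delta\subseteq S,\ \Lambda_S(\delta_S,\theta)\leq0\text{ for some }\theta\}.$$

The next proposition is a counterpart of the known convexity of diagonally scaled singular values [7].

**Proposition 2.** *For every regular $S$, the function $\Lambda_S$ is jointly convex in $(\delta,\theta)$.*

*Proof.* Fix two points $(\delta^0,\theta^0)$ and $(\delta^1,\theta^1)$. For complex $s$, let

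$$(\delta^s,\theta^s)=(1-s)(\delta^0,\theta^0)+s(\delta^1,\theta^1),\qquad E(s)=W(\theta^s)-\operatorname{diag}(\delta^s).$$

For real $\sigma$, the number $\Lambda(\sigma)=\Lambda_S(\delta^\sigma,\theta^\sigma)$ is the maximum of $\operatorname{Re}v^*E(\sigma)v$ over complex unit vectors $v$. For real $\omega$, we have

$$E(\sigma+\mathrm i\omega)=V^*E(\sigma)V-\mathrm i\omega\operatorname{diag}(\delta^1-\delta^0),$$

where $V=e^{\mathrm i\omega\operatorname{diag}(\theta^1-\theta^0)}$ is unitary. For a fixed unit vector $v$, the entire function $F(s)=\exp(v^*E(s)v)$ therefore satisfies $|F(\sigma+\mathrm i\omega)|\leq e^{\Lambda(\sigma)}$. In particular, it is bounded on the strip $0\leq\sigma\leq1$. Hadamard's three-lines theorem gives

$$\operatorname{Re}v^*E(\sigma)v\leq(1-\sigma)\Lambda(0)+\sigma\Lambda(1),$$

and maximizing over $v$ completes the proof. ∎

**Proposition 3.** *Let $M\geq0$ and $\nu>0$.*

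*i) For every regular $S$, the set $\mathcal K_S$ is a convex subset of $\mathcal U$.*

*ii) A local minimizer of (2) with regular support $S$ belongs to $\mathcal K_S$.*

*iii) Every strict local minimizer, and at least one global minimizer, has regular support.*

*Consequently,*

$$\frac1\nu=\min_{S\text{ regular}}\ \inf_{\delta\in\mathcal K_S}\mathbf 1^\top\delta,\tag{3}$$

*and (2) has at most one strict local minimizer per support, so at most $2^n-1$ in total.*

*Proof.* i) Convexity follows from Proposition 2. Let $\delta\in\mathcal K_S$, with corresponding $\theta$. Increasing $\delta_S$ preserves membership in $\mathcal K_S$, and $\mathcal U$ is closed, so we may assume that $\delta_S>0$.

Put $\Delta=\operatorname{diag}(\delta_S)$. The matrix $M_S\Delta$ is nonnegative and invertible, so it has a real eigenvector $\ell$ for its spectral radius $\rho>0$. Then $M_S^{-1}\ell=\Delta\ell/\rho$. With $v=e^{-\operatorname{diag}(\theta)}\ell$, we get

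$$0\geq v^\top(W(\theta)-\Delta)v=(1/\rho-1)\,v^\top\Delta v.$$

Hence $\rho\geq1$ and $\delta\in\mathcal U$.

ii) Let $\delta$ be any local minimizer, with support $S$. Its spectral radius is one, so $\operatorname{diag}(\delta)My=y$ for some nonzero $y\geq0$ supported in $S$. If $y_i=0$ for some $i\in S$, we could decrease $\delta_i$ without affecting this equation. Thus $y_S>0$ and $\ell=M_Sy_S>0$.

Every $y'\in\mathbb R^S_+$ with $M_Sy'>0$ gives a point of $\mathcal U$ with entries $y'_i/(M_Sy')_i$ on $S$ and zero elsewhere. It follows that $y_S$ is a local minimizer of $f_{M_S}$.

If $S$ is regular, substitute $y'=M_S^{-1}e^\theta$, with the exponential taken elementwise. The objective becomes $\sum_{i,j}W(\theta)_{ij}$, and it has a local minimum at $\theta=\log\ell$. At this point $W\mathbf 1=\delta_S$, and stationarity gives $W^\top\mathbf 1=\delta_S$. The second derivative in a direction $v$ is therefore

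$$\sum_{i,j}W_{ij}(v_j-v_i)^2=2v^\top(\operatorname{diag}(\delta_S)-W)v.$$

Since this is nonnegative for all $v$, we have $\delta\in\mathcal K_S$.

iii) With $\delta,y,\ell$ as above, suppose that $M_Sv=0$ for some $v\neq0$. Taking $y'=y_S+\tau v$ shows that the perturbation with entries $\delta_i+\tau v_i/\ell_i$ on $S$ belongs to $\mathcal U$ as long as it is nonnegative. Its cost is affine in $\tau$ and has a local minimum at $\tau=0$, so it is constant. Thus $\delta$ is not strict. Moving $\tau$ until an entry vanishes also gives a point with the same cost and smaller support. A global minimizer with smallest support therefore has regular support.

Equation (3) follows from i)–iii). A strict local minimizer with support $S$ is a strict local minimizer of a linear function on the convex set $\mathcal K_S$, so it is the unique minimizer on that set. ∎

For the $3\times3$ example in [2], the sets $\{1,2\}$ and $\{3\}$ give the values $(2\sqrt2-1)/14\approx0.131$ and $1/8$, which are the two local minima reported there. Second-order conditions lead to convex programs in a similar way for cubic polynomials [8].

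We now show that a constant fraction of the sets in (3) can be needed at once.

## IV. STRUCTURAL RESULTS AND CONSTRUCTION

The construction uses $n-5$ channels to update a scalar state $t$. Each of them either leaves $t$ unchanged or applies an involution, and their total cost is then exactly the increase in

$$u(t)=t+1/t.$$

Any other update costs more than the increase in $u$. The remaining five channels cancel this increase exactly, whatever the final state is. We first show that these components can be designed locally, with coefficients of either sign.

### A. Realization by a positive matrix

The following proposition combines a loop shift with a change of scale. Here and below, $\|\cdot\|$ denotes the vector 1-norm and its induced matrix norm.

**Proposition 4.** *Let $B,B_0,C\in\mathbb R^{n\times(n-1)}$ and $\bar\delta\in\mathcal D$, and define*

$$h_i(w)=\frac{(Bw)_i}{1+(Cw)_i},\qquad i=1,\dots,n.\tag{4}$$

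*Assume that $\mathbf 1^\top B_0=0$ and that $X_0=[\,\bar\delta\ \ B_0\,]$ is invertible. Let $N\geq1$ and $0<\varepsilon\leq1/(12N^2)$ satisfy*

$$\|X_0^{-1}\|\leq N,\qquad\|C\|\leq N,\qquad\|B-B_0\|\leq N\varepsilon.$$

*Then*

$$M=[\,\mathbf 1\ \ \varepsilon C\,]\,[\,\bar\delta\ \ B+\varepsilon\operatorname{diag}(\bar\delta)C\,]^{-1}\tag{5}$$

*is well defined and has entries in $[1/2,3/2]$. For every $y\in\mathcal D$, there is a $w$ with $\|w\|\leq3N\varepsilon$ such that*

$$\delta(y)=\bar\delta+h(w)/\varepsilon.\tag{6}$$

*Conversely, if $\mathbf 1+Cw>0$ and $\bar\delta+h(w)/\varepsilon\geq0$, then (6) holds for some $y\in\mathcal D$.*

*Proof.* Write (5) as $M=YX^{-1}$. Since $\|X-X_0\|\leq2N\varepsilon\leq1/(6N)$, the matrix $X$ is invertible and $\|X^{-1}\|\leq2N$. Since $\mathbf 1^\top X_0=[\,1\ \ 0\,]$, we have

$$M-\mathbf 1\mathbf 1^\top=\big([\,0\ \ \varepsilon C\,]-\mathbf 1\mathbf 1^\top(X-X_0)\big)X^{-1}.$$

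The entries of the first factor have magnitude at most $3N\varepsilon$. Hence $|M_{ij}-1|\leq6N^2\varepsilon\leq1/2$.

For $y\in\mathcal D$, write $X^{-1}y=(s,v)$ with $s$ scalar. Then

$$s=1-\mathbf 1^\top(X-X_0)X^{-1}y\geq1-4N^2\varepsilon\geq2/3.$$

The vector $w=\varepsilon v/s$ satisfies $\|w\|\leq3N\varepsilon$, and

$$My=s(\mathbf 1+Cw),\qquad y=s\big(\operatorname{diag}(\bar\delta)(\mathbf 1+Cw)+Bw/\varepsilon\big).\tag{7}$$

Dividing elementwise gives (6).

For the converse, take $y=X(1,w/\varepsilon)$. Then (7) holds with $s=1$, so $y$ is nonnegative and nonzero. Normalizing $y$ does not change $\delta(y)$. ∎

### B. Five channels that cancel $u$

For $z=(a,b,c,d)$ and scalars $p,q$, define

$$g_1=\frac{4c+d-4}{a},\qquad g_2=\frac{d}{2b},\qquad g_3=\frac{b-1+2q}{2c},$$

$$g_4=\frac{a+2b-3+p}{d},\qquad g_5=\frac d2-2b-2c-p-q.$$

Also let

$$H(z,p,q)=\sum_{j=1}^5g_j+u(p/q),\qquad R(z)=18-8a+c-7d,$$

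$$\zeta(t)=\Big(2-t,\ \frac{t}{2-t},\ \frac1t,\ t\Big).$$

**Proposition 5.** *There are an open interval $\mathcal I\subset(0,2)$ containing $1$ and an open ball $\mathcal Z\supset\zeta(\mathcal I)$, on which $a,b,c,d,R$ are positive, with the following property. If $z\in\mathcal Z$, $p+q=R(z)$ and $t=p/q\in\mathcal I$, then $H(z,p,q)\geq0$, with equality if and only if $z=\zeta(t)$.*

*Proof.* First regard all six variables as independent, and consider the curve

$$z=\zeta(t),\qquad p=1+t,\qquad q=1+1/t,\qquad0<t<2.$$

It satisfies $p/q=t$ and $p+q=R(z)$. On this curve, the numerators of $g_1$, $g_3$ and $g_4$ are $(2-t)^2/t$, $4/(t(2-t))$ and $2t/(2-t)$, respectively. Hence

$$\begin{aligned}
\partial_aH&=-\frac1t+\frac1t=0,\\
\partial_bH&=-\frac{(2-t)^2}{2t}+\frac t2+\frac2t-2=0,\\
\partial_cH&=\frac4{2-t}-\frac{2t}{2-t}-2=0,\\
\partial_dH&=\frac1{2-t}+\frac{2-t}{2t}-\frac2{t(2-t)}+\frac12=0,\\
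\partial_pH&=\frac1t-1+\frac t{1+t}-\frac1{t(1+t)}=0,\\
\partial_qH&=t-1+\frac1{1+t}-\frac{t^2}{1+t}=0.
\end{aligned}$$

Thus $H$ is constant on the curve. Its value at $t=1$ is $1+\frac12+2+2-\frac{15}2+2=0$.

Now impose the constraints by setting

$$H_t(z)=H\Big(z,\frac{tR(z)}{1+t},\frac{R(z)}{1+t}\Big).$$

We have shown that $\zeta(t)$ is a stationary point of $H_t$ with value zero. To expand $H_1$ around $\zeta(1)=\mathbf 1$, write $z=\mathbf 1+(\alpha,\beta,\gamma,\eta)$. Then $p=q=2+v$, where $v=(-8\alpha+\gamma-7\eta)/2$. The terms of second order are

$$\alpha(\alpha-4\gamma-\eta)+\tfrac12\beta(\beta-\eta)+\gamma(2\gamma-\tfrac12\beta-v)+\eta(2\eta-\alpha-2\beta-v).$$

After substituting $v$, this equals

$$(\alpha+\eta)^2+\tfrac18(2\beta-\gamma-5\eta)^2+\tfrac98(\gamma+\eta)^2+\tfrac14(\gamma-\eta)^2,$$

which is positive definite. By continuity, $H_t$ is strictly convex on a small ball $\mathcal Z$ around $\mathbf 1$ for all $t$ in a small interval $\mathcal I$ around $1$. Shrink $\mathcal I$ so that $\zeta(\mathcal I)\subset\mathcal Z$. Then $\zeta(t)$ is the unique minimizer of $H_t$ on $\mathcal Z$. ∎

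### C. A minimizer for every subset

We can now assemble the example. The geometric spacing of its parameters is in the spirit of the Klee–Minty cube [9].

**Theorem 6.** *Let $n\geq5$ and $m=n-5$. There is a rational $n\times n$ matrix $M$, with entries in $[1/2,3/2]$ and bit length polynomial in $n$, such that $\nu=1$ and (2) has exactly $2^m$ minimizers. They are indexed by the subsets $S\subseteq\{1,\dots,m\}$, and*

$$\operatorname{supp}\delta^S=S\cup\{m+1,\dots,n\}.$$

*For $i\leq m$, the entry $\delta_i^S$ depends only on $S\cap\{1,\dots,i\}$.*

*Proof.* Fix a rational $t_0\in\mathcal I$ with $t_0>1$. For $\kappa\in(0,1]$ and $\varepsilon\in[0,1]$, to be chosen below, put

$$\sigma_i=\kappa\varepsilon\,3^{i-m},\qquad\lambda_i=t_0^2(1+\sigma_i).$$

All implied constants are independent of $m$, $S$, $\kappa$ and $\varepsilon$.

*Step 1: The ratios.* We use the $n-1$ variables $w=(x,\,z-\zeta(t_0))$, where $x\in\mathbb R^m$. Define affine functions of $w$ by

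$$q_0=\frac{R(z)-\sum_{j=1}^m(\lambda_j-1)x_j}{1+t_0},\qquad p_0=t_0q_0,$$

$$p_i=p_{i-1}+\lambda_ix_i,\qquad q_i=q_{i-1}-x_i,\qquad i=1,\dots,m.$$

The choice of $q_0$ ensures that $p_m+q_m=R(z)$. Let $t_i=p_i/q_i$, and set

$$\begin{aligned}
h_i&=\frac{(\lambda_i-1)^2x_i}{\lambda_iq_i-p_{i-1}},&&i=1,\dots,m,\\
h_{m+j}&=g_j(z,p_m,q_m)-g_j\big|_{w=0},&&j=1,\dots,5.
\end{aligned}$$

At $w=0$, we have $p_i=1+t_0$ and $q_i=1+1/t_0$, so $\lambda_iq_i-p_{i-1}\geq t_0^2-1>0$. The coefficients of all these affine functions are $O(1)$. Hence there is a constant $r>0$ such that, whenever $\|w\|\leq r$, we have $z\in\mathcal Z$ and $t_m\in\mathcal I$, and all $p_i$, $q_i$ and denominators are bounded below by a positive constant.

Each $h_i$ is a ratio of affine functions and vanishes at $w=0$. After normalizing the denominators, $h$ therefore has the form (4), with $\mathbf 1+Cw>0$ for $\|w\|\leq r$.

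*Step 2: The sum.* Let $\|w\|\leq r$, and put

$$\pi_i=\lambda_iq_{i-1}+p_{i-1}=\lambda_iq_i+p_i>0.$$

Direct expansion gives

$$q_{i-1}q_i(t_i-t_{i-1})=\pi_ix_i,\qquad q_{i-1}q_i(\lambda_i^2-t_{i-1}t_i)=\pi_i(\lambda_iq_i-p_{i-1}).$$

Thus $\lambda_i^2>t_{i-1}t_i$, the numbers $x_i$, $h_i$ and $t_i-t_{i-1}$ have the same sign, and

$$h_i=\frac{(\lambda_i-1)^2(t_i-t_{i-1})}{\lambda_i^2-t_{i-1}t_i}.\tag{8}$$

We now use the identities

$$u(t')-u(t)=(t'-t)\Big(1-\frac1{tt'}\Big),\qquad\frac{(\lambda-1)^2}{\lambda^2-\tau}=1-\frac1\tau+\frac{(\tau-\lambda)^2}{\tau(\lambda^2-\tau)}.$$

Take $\tau=t_{i-1}t_i$ and sum over $i$. The increments of $u$ telescope, and $\sum_jg_j|_{w=0}=-u(t_0)$ by Proposition 5. This gives

$$\mathbf 1^\top h(w)=\sum_{i=1}^m\frac{(t_i-t_{i-1})(t_{i-1}t_i-\lambda_i)^2}{t_{i-1}t_i\,(\lambda_i^2-t_{i-1}t_i)}+H(z,p_m,q_m).\tag{9}$$

For $x\geq0$, every term on the right is nonnegative. Writing $S=\operatorname{supp}x$, the sum is zero if and only if

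$$t_i=\begin{cases}\lambda_i/t_{i-1},&i\in S,\\ t_{i-1},&i\notin S,\end{cases}\qquad\text{and}\qquad z=\zeta(t_m).\tag{10}$$

*Step 3: Every subset occurs once.* Let $\varepsilon>0$, fix any $S\subseteq\{1,\dots,m\}$, and define the $t_i$ by (10). We claim that $t_0\leq t_i\leq t_0(1+\sigma_i)$. This holds for $i=0$. If it holds for $i-1$, then $0<\sigma_{i-1}<1$ gives

$$t_{i-1}^2\leq t_0^2(1+\sigma_{i-1})^2<t_0^2(1+3\sigma_{i-1})=\lambda_i.$$

Hence $t_{i-1}<\lambda_i/t_{i-1}\leq t_0(1+\sigma_i)$. This proves the claim, and shows that $t_i>t_{i-1}$ exactly when $i\in S$.

For sufficiently small $\kappa$, we have $t_m\in\mathcal I$. The two expressions for $\pi_i$ then show that exactly one point $w^S$ produces this sequence and satisfies $z=\zeta(t_m)$. It is given by

$$q_m=\frac{R(z)}{1+t_m},\qquad q_{i-1}=q_i\,\frac{\lambda_i+t_i}{\lambda_i+t_{i-1}},\qquad x_i=q_{i-1}-q_i.$$

Here $x\geq0$ has support $S$. Moreover, $\|x\|=q_0-q_m$ and $1\leq q_0/q_m\leq e^{t_m-t_0}$, so $\|w^S\|=O(\kappa\varepsilon)$. We can therefore fix a rational constant $\kappa$ so small that, for all $m$, $S$ and $\varepsilon\in(0,1]$,

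$$\|w^S\|\leq r,\qquad|h_{m+j}(w^S)|<\varepsilon/5,\quad j=1,\dots,5.\tag{11}$$

*Step 4: The hypotheses of Proposition 4.* Let $B_0$ be the value of $B$ at $\varepsilon=0$, where all $\lambda_i=t_0^2$. In that case, each of the $m$ fractions in (9) vanishes to third order at $w=0$. The last term in (9) is nonnegative near $w=0$ and vanishes there. Hence the gradient of $\mathbf 1^\top h$ at zero vanishes, which means that $\mathbf 1^\top B_0=0$.

Still with $\varepsilon=0$, suppose that $B_0w=0$, and scale $w$ so that $\|w\|\leq r$. Then $h(w)=0$, so $x=0$ and all $t_i=t_0$. By (9) and Proposition 5, $z=\zeta(t_0)$, so $w=0$. Thus $B_0$ has rank $n-1$.

Take $\bar\delta_i=0$ for $i\leq m$ and $\bar\delta_i=1/5$ otherwise. Since $\mathbf 1^\top\bar\delta=1$, the matrix $X_0=[\,\bar\delta\ \ B_0\,]$ is invertible.

Each entry of $B$ and $C$ is one of a fixed finite list of rational functions, evaluated at no more than two of the $\lambda_i$. These functions have rational coefficients and no poles for arguments in $[t_0^2,2t_0^2]$. Consequently, $\|C\|=O(n)$ and $\|B-B_0\|=O(n\varepsilon)$, and the entries of $X_0$ belong to a fixed finite set of rationals.

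By Cramer's rule, the three norm bounds in Proposition 4 therefore hold with some $N=2^{O(n\log n)}$ independent of $\varepsilon$. Choose

$$\varepsilon=1/\lceil\max\{12N^2,\,3N/r\}\rceil,$$

and define $M$ by (5). This matrix is rational, has polynomial bit length, and has entries in $[1/2,3/2]$.

*Step 5: The minimizers.* For any $y\in\mathcal D$, equation (6) holds with $\|w\|\leq r$. Since $\bar\delta_i=0$ for $i\leq m$, we have $h_i(w)\geq0$ for these indices, and hence $x\geq0$. By Steps 2 and 3,

$$f_M(y)=1+\mathbf 1^\top h(w)/\varepsilon\geq1,$$

with equality only if $w=w^S$ for some $S$.

Conversely, by (11), the vector $\delta^S=\bar\delta+h(w^S)/\varepsilon$ is nonnegative and has the stated support. By Proposition 4, it equals $\delta(y)$ for some $y\in\mathcal D$, and its cost is one. Thus $\nu=1$ and the minimizers are exactly the $\delta^S$. The last assertion of the theorem follows from (8) and (10). ∎

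Together, Proposition 3 and Theorem 6 place the largest possible number of isolated minimal destabilizing perturbations between $2^{n-5}$ and $2^n-1$. The same bounds hold for strict local minimizers.

The example also limits what a single minimizer can say about fragility. Any pattern on the first $n-5$ channels is a correct output for an algorithm that returns one optimal support.

## V. CONSEQUENCES FOR COMPUTATION

### A. Local search

One additional channel turns the minimizers of Theorem 6 into arbitrarily poor local solutions.

**Proposition 7.** *For every $n\geq6$ and $\Gamma>1$, there is a positive $n\times n$ matrix for which (1) has at least $2^{n-6}$ strict local minimizers, each with value at least $\Gamma$ times the global minimum.*

*Proof.* Let $M$ be the matrix of Theorem 6 of size $n-1$, and put

$$M'=\begin{bmatrix}M&\mathbf 1/4\\ \mathbf 1^\top/4&\Gamma\end{bmatrix}.$$

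On the face $y_n=0$ of $\mathcal D$, the function $f_{M'}$ agrees with $f_M$. On this face we also have

$$\frac{\partial f_{M'}}{\partial y_n}=4-\frac14\sum_{i<n}\frac{y_i}{(M'y)_i^2}\geq3,$$

because all entries of $M$ are at least $1/2$. Since $f_{M'}$ is invariant under scaling of $y$, the $2^{n-6}$ minimizers of $f_M$ remain strict local minimizers, with value one. The value at the last vertex of $\mathcal D$ is $1/\Gamma$. ∎

### B. Mixed-integer convex formulations

A mixed-integer convex formulation with $k$ integer variables describes a set

$$\mathcal F=\{\delta:(\delta,v,\xi)\in\mathcal C\text{ for some real vector }v\text{ and some }\xi\in\mathbb Z^k\},$$

where $\mathcal C$ is any convex set. We call the formulation *exact* if $\mathcal F\subseteq\mathcal U$ and $\mathcal F$ contains at least one global minimizer of (2), including all the isolated ones. We place no restriction on the number of continuous variables or on the range of the integer variables.

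**Proposition 8.** *Every $M\geq0$ with $\nu>0$ has an exact formulation with $n$ binary variables. For the matrix of Theorem 6, every exact formulation has at least $n-5$ integer variables, and every family of convex subsets of $\mathcal U$ that covers the minimizers has at least $2^{n-5}$ members.*

*Proof.* For the first claim, let $\mathcal C$ be the convex hull of the sets $\mathcal K_S\times\{\mathbf 1_S\}$ over regular $S$, where $\mathbf 1_S$ is the indicator vector. These vectors are extreme points of the unit cube, so $\mathcal F=\bigcup_S\mathcal K_S$. This formulation is exact by Proposition 3.

For the matrix of Theorem 6, suppose that the midpoint of two distinct minimizers $\delta^S$ and $\delta^T$ belongs to $\mathcal U$. It has cost one, so its support forces it to equal $\delta^{S\cup T}$. Let $i$ be the first index at which $S$ and $T$ differ, say with $i\in S\setminus T$. The last assertion of Theorem 6 gives $\delta_i^{S\cup T}=\delta_i^S>0$, whereas the midpoint has entry $\delta_i^S/2$. This contradiction shows that no such midpoint lies in $\mathcal U$, which proves the claim about convex subsets.

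Finally, we use the parity argument of Lubin, Vielma and Zadik [10]. Choose a point of $\mathcal C$ with integer $\xi$ for each minimizer. If $k<n-5$, two of these integer vectors agree modulo two. Their average is an integer vector, so the midpoint of the two minimizers belongs to $\mathcal F\subseteq\mathcal U$, which is impossible. ∎

### C. Algorithm for computing $\nu$

Equation (3) also gives a worst-case guarantee in which the dependence on the number of digits is polynomial.

**Proposition 9.** *For a rational $n\times n$ matrix $M\geq0$ of bit length $L$, the value of $\nu$ can be computed to absolute error $2^{-k}$ in time $2^n\operatorname{poly}(L,k)$.*

*Proof.* First assume that all entries of $M$ lie in $[\mu_-,\mu_+]$ with $\mu_->0$. For each regular $S$, consider the function

$$\Phi_S(\delta,\theta)=\mathbf 1^\top\delta+|S|\max\{0,\Lambda_S(\delta,\theta)\},$$

which is convex by Proposition 2. If $\delta\geq0$, adding $\max\{0,\Lambda_S\}$ to each entry on $S$ produces a point of $\mathcal K_S$ with cost $\Phi_S$. Hence $\Phi_S\geq1/\nu$.

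By the proof of Proposition 3, equality holds for some $S$ at $\delta=\delta(y)_S$ and $\theta=\log(M_Sy_S)$, where $y\in\mathcal D$. This point lies in the box

$$0\leq\delta_i\leq1/\mu_-,\qquad\log\mu_-\leq\theta_i\leq\log\mu_+.$$

Enlarge the bounds on $\theta$ to distinct integers of magnitude $O(L)$. Within unit distance of the resulting box, $\Phi_S$ has Lipschitz constant $2^{\operatorname{poly}(L)}$, and it can be evaluated in time polynomial in $L$ and the number of digits. The ellipsoid method [11] therefore approximates its minimum over the box in time polynomial in these same quantities. Taking the smallest result over $S$ approximates $1/\nu$, and hence $\nu$, since $\mu_-\leq\nu\leq\mu_+$.

For general $M\geq0$, we use Elsner's spectral variation bound [12], which gives

$$|\rho(A)-\rho(A')|\leq(\|A\|_2+\|A'\|_2)^{1-1/n}\|A-A'\|_2^{1/n}$$

for $n\times n$ matrices $A$ and $A'$. By Theorem 1, replacing $M$ with $M+2^{-j}\mathbf 1\mathbf 1^\top$ for a suitable $j=O(n(L+k))$ changes $\nu$ by at most $2^{-k-1}$. The positive case then applies. ∎

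## VI. CONCLUSION

In this paper, we have shown that the largest number of isolated minimal destabilizing perturbations of a system with $n$ uncertainty channels is $\Theta(2^n)$, and that this order is reached by positive magnitude matrices. At most one convex program per support is enough to compute $\nu$. In the worst case, no decomposition into convex sets of destabilizing perturbations that retains all isolated minimizers can improve on this count by more than a factor of 32.

These lower bounds do not exclude faster algorithms that return only the value of $\nu$ or a single minimizer. Also, the matrices constructed in Theorem 6 are close to the all-ones matrix, so their minima are shallow. Two questions remain open: the best constant in front of $2^n$, and whether the rate $\varphi^n$ of Section II-A can be exceeded with entries from a fixed finite set.
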